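\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\pf}{\noindent{\sc Proof.}\ }
\newcommand{\epf}{\hfill$\dashv$\medskip}
\newcommand{\To}{\Rightarrow}
\newcommand{\kF}{\mathsf{F}}
\newcommand{\kP}{\mathsf{P}}
\newcommand{\kO}{\mathsf{O}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\Mul}{\mathrm{Mul}}
\newcommand{\Low}{\mathrm{Low}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\Mid}{\mathrm{Mid}}

\begin{document}
\title{The Decidability Boundary for Reasoning with Formal and Rough Concepts in Finite Fuzzy Contexts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Reasoning with Fuzzy Formal and Rough Concepts}
\institute{}
\maketitle

\begin{abstract}
We study entailment between statements about the \emph{formal}, \emph{property oriented}, and \emph{object oriented} concepts of a fuzzy formal context over a continuous t-norm. The language has the concept-forming operators, union, intersection, and the empty and full sets. It has no negation, implication, t-norm connective, or intermediate truth constants. For finite contexts, we obtain a complete classification: entailment from finitely many inclusions is \emph{decidable} if and only if the t-norm is the minimum or one of the two rough kinds of concepts is left out. For arbitrary contexts, we prove the negative half of this statement for all continuous t-norms, and the positive half for the {\L}ukasiewicz, product, and minimum t-norms. Moreover, for a continuous t-norm other than the minimum, \emph{no effective calculus} is sound and complete for entailment among the three kinds of concepts, whether contexts are finite or arbitrary. Finally, we show that admitting the union of two fuzzy relations makes entailment undecidable for the minimum as well.
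\end{abstract}

\section{Introduction}
Formal concept analysis (FCA) derives concepts from a table that relates objects to attributes~\cite{GW}. Such a table is a \emph{formal context} $(G,M,I)$. Its \emph{formal concepts} are the pairs $(A,B)$ in which $B$ collects the attributes common to $A$, and $A$ collects the objects having all of $B$. Replacing these two maps by the approximation operators of rough set theory gives the \emph{property oriented} and \emph{object oriented} concepts~\cite{DG,Yao}, jointly called rough concepts. When the entries of the table are degrees, all three notions have standard graded versions. Extents and intents become fuzzy sets, and degrees are combined by a t-norm and its residuum~\cite{Bel,GP,LZ}.

Howlader and Liau have sought a single logic in which the three kinds of concepts can be represented and reasoned about. For crisp contexts, they use a two-sorted modal logic with necessity and sufficiency operators~\cite{HL1}. For fuzzy contexts, they pass to cuts, so that formulas remain two-valued~\cite{HL2}. They propose a many-valued logic in the style of H\'ajek~\cite{Haj} as further work. Such a logic would speak about the graded concepts themselves.

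Earlier work gives reason for caution. Many fuzzy description logics with general inclusions are undecidable~\cite{BDP,CS}, and so are the global {\L}ukasiewicz and product modal logics~\cite{Vid}. However, those reductions compute with the t-norm as a connective of the language. A logic of concepts needs neither this connective nor negation or implication. Indeed, a weak language for Heyting-valued formal concepts admits a polynomial-time consistency test~\cite{DM}. Hence, these results leave open whether \emph{some} complete logic for the three kinds of graded concepts exists.

In this paper, we answer this question for every continuous t-norm. Unless the t-norm is the minimum, entailment is not recursively enumerable. This holds even when each premise only asserts that a pair of fuzzy sets is a concept, or compares unions and intersections of fuzzy sets. The obstruction therefore lies in the concepts, and a different choice of further connectives or inference rules cannot remove it.

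We also determine which combinations of concepts are responsible, completely so for finite contexts. One might suspect the combination of necessity and sufficiency, for which completeness is left open in~\cite{HL2}. It turns out that formal concepts together with either rough kind remain decidable over finite contexts, because objects can be merged by a weighted infimum. Undecidability comes from having both rough kinds, although in the crisp case they are merely complements of each other. Their operators impose one-sided bounds on products of degrees, and in a finite context these bounds can be forced to be exact.

We proceed as follows. Section~\ref{s2} recalls t-norms and graded concepts. Section~\ref{s3} introduces the logic and states the main theorem. Sections~\ref{s4} and~\ref{s5} prove its positive and negative parts. Section~\ref{s6} treats unions of relations, and Section~\ref{s7} lists open questions. Two auxiliary proofs are given in the appendices.

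\section{Preliminaries}\label{s2}
This section fixes the facts about t-norms and concepts used below.

\subsection{Continuous t-norms}
Throughout, $*$ is a continuous t-norm, that is, a continuous, monotone, commutative, and associative operation on $[0,1]$ with unit $1$. We write $x^2$ for $x*x$. The residuum is $x\To y=\max\{z\mid x*z\le y\}$, and it satisfies
\[x*(x\To y)=\min(x,y),\qquad (x*y)\To z=x\To(y\To z).\]
The t-norm preserves suprema. The residuum preserves infima in its second argument and turns suprema into infima in its first~\cite{Haj}.

We use the following form of the structure theorem~\cite{KMP}. The non-idempotent degrees form a union of disjoint open intervals $(e,f)$ with idempotent endpoints, called \emph{components}. We have $x*y=\min(x,y)$ unless $x$ and $y$ lie in a common component. For each component, $[e,f]$ is closed under $*$, and there is a continuous strictly decreasing \emph{generator} $\ell:[e,f]\to[0,\infty]$ with $\ell(f)=0$ and $\ell(x*y)=\min(\ell(x)+\ell(y),\ell(e))$. The minimum is the only continuous t-norm without components. If $(0,1)$ is a component, then $*$ is \emph{Archimedean} and is isomorphic to the {\L}ukasiewicz or the product t-norm.

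We extend a generator by $\ell(x)=\ell(e)$ for $x<e$ and $\ell(x)=0$ for $x>f$. The extension is nonincreasing and satisfies
\begin{equation}\label{gauge}
\ell(x*y)=\min(\ell(x)+\ell(y),\ell(0))\qquad(x,y\in[0,1]).
\end{equation}
To construct models when $*\ne\min$, we fix a component and rescale its generator so that $\ell(e)>2$. For $r\in[0,2]$, let $\widehat r$ be the element of $(e,f]$ with $\ell(\widehat r)=r$. Then, for $r,s\ge0$ with $r+s\le2$,
\begin{equation}\label{hat}
\widehat r*\widehat s=\widehat{r+s},\qquad\mbox{and}\qquad(\widehat r\To\widehat{r+s})=\widehat s\quad\mbox{if }s>0.
\end{equation}

The next lemma rests on the decomposition in~\cite{AM} and the method of~\cite{Han}.

\begin{lemma}\label{exth}
For each continuous t-norm, the existential theory of the structure $([0,1],\le,*,\To,0,1)$ is decidable.
\end{lemma}
\pf See Appendix~A.\epf

\subsection{Concepts in fuzzy formal contexts}
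A \emph{fuzzy formal context} is a triple $(G,M,I)$, where $G$ and $M$ are nonempty and $I:G\times M\to[0,1]$. It is \emph{finite} if $G$ and $M$ are. For fuzzy sets $A:G\to[0,1]$ and $B:M\to[0,1]$, put
\begin{align*}
A^+(m)&=\inf_g\,(A(g)\To I(g,m)),& B^-(g)&=\inf_m\,(B(m)\To I(g,m)),\\
A^\Diamond(m)&=\sup_g\, I(g,m)*A(g),& B^\Box(g)&=\inf_m\,(I(g,m)\To B(m)),\\
A^\Box(m)&=\inf_g\,(I(g,m)\To A(g)),& B^\Diamond(g)&=\sup_m\, I(g,m)*B(m).
\end{align*}
The operators in these three lines are of \emph{kinds} $\kF$, $\kP$, and $\kO$, respectively.

\begin{definition}{\rm The pair $(A,B)$ is
\begin{itemize}
\item a \emph{formal concept} if $A^+=B$ and $B^-=A$,
\item a \emph{property oriented concept} if $A^\Diamond=B$ and $B^\Box=A$,
\item an \emph{object oriented concept} if $A^\Box=B$ and $B^\Diamond=A$.
\end{itemize}}
\end{definition}
For the {\L}ukasiewicz t-norm and crisp $A$ and $B$, the six operators are those whose cuts are used in~\cite{HL2}.

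\section{Two-sorted Positive Modal Logic}\label{s3}
Object formulas $\varphi$ and property formulas $\psi$ are built from letters $p$ and $q$ of the respective sorts:
\begin{align*}
\varphi&::=p\mid\bot\mid\top\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\psi^-\mid\psi^\Box\mid\psi^\Diamond,\\
\psi&::=q\mid\bot\mid\top\mid\psi\wedge\psi\mid\psi\vee\psi\mid\varphi^+\mid\varphi^\Diamond\mid\varphi^\Box.
\end{align*}
For $S\subseteq\{\kF,\kP,\kO\}$, the fragment $\mathcal L_S$ uses only operators of the kinds in $S$. A \emph{model} is a fuzzy context with a fuzzy set of the appropriate sort for each letter. We read $\bot,\top,\wedge,\vee$ pointwise as $0,1,\min,\max$, and we identify a formula with the fuzzy set it denotes.

An \emph{inclusion} $\alpha\le\beta$ between formulas of the same sort holds in a model if it holds at every element. An equation abbreviates two inclusions. In particular, the statement that a pair of letters is a concept of a given kind is a set of four inclusions. We call it a \emph{concept assertion}.

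\begin{definition}{\rm
An \emph{instance} consists of a finite set $\Gamma$ of inclusions and an inclusion $\gamma$. A \emph{countermodel} is a model of $\Gamma$ in which $\gamma$ fails. We write $\Gamma\models\gamma$ if there is no countermodel, and $\Gamma\models_{\rm fin}\gamma$ if there is no finite one. The instance is \emph{elementary} if $\gamma$ is operator-free and $\Gamma$ consists of concept assertions and operator-free inclusions.}
\end{definition}

\begin{example}\label{ex1}{\rm
Let $I(g,m)$ be the interest of reader $g$ in document $m$. Suppose that every subscriber is interested in something, that readers are interested only in novels, and that whoever is interested in a novel receives a newsletter:
\[p\le\top^\Diamond,\qquad\top\le q^\Box,\qquad q^\Diamond\le r.\]
These premises give $I(g,m)^2\le I(g,m)*q(m)\le r(g)$, and hence $p^2\le r$. A context with one reader and one document, where $I=q=p$ and $r=p^2$, satisfies them. Thus they entail $p\le r$ exactly when $*=\min$. Note that both rough kinds of operators occur.}
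\end{example}

We can now state the main theorem. The t-norm is fixed and is not part of the input.

\begin{theorem}\label{main}
Let $*$ be a continuous t-norm and let $S\subseteq\{\kF,\kP,\kO\}$.
\begin{enumerate}
\item The relation $\models_{\rm fin}$ for $\mathcal L_S$ is decidable if $*=\min$ or $\{\kP,\kO\}\not\subseteq S$. In all other cases it is $\Pi^0_1$-complete.
\item If $*\ne\min$ and $\{\kP,\kO\}\subseteq S$, then $\models$ for $\mathcal L_S$ is undecidable. If also $\kF\in S$, then it is $\Pi^0_1$-hard.
\item The relation $\models$ for $\mathcal L_S$ is decidable if $*=\min$, or if $*$ is Archimedean and $\{\kP,\kO\}\not\subseteq S$.
\end{enumerate}
All the lower bounds hold for elementary instances.
\end{theorem}
\pf Decidability is proved in Theorems~\ref{thmFP} and~\ref{thmG}, and the lower bounds in Theorems~\ref{thmCM} and~\ref{thmPA}. The existence of a countermodel of a given finite size is an existential sentence. By Lemma~\ref{exth}, $\models_{\rm fin}$ is therefore in $\Pi^0_1$.\epf

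\subsection{Application}
The theorem applies to every logic that can represent the three kinds of graded concepts along with unions and intersections. Call a calculus \emph{effective} if derivability from finite sets of premises is recursively enumerable.

\begin{corollary}
Let $*\ne\min$ be a continuous t-norm. There is no effective calculus, together with a computable translation of elementary instances into its language, that derives exactly the valid instances. This holds both over finite contexts and over arbitrary contexts.
\end{corollary}
\pf A $\Pi^0_1$-hard set is not recursively enumerable.\epf

\section{Decidable Fragments}\label{s4}
We first describe a model by the vectors of values that it realizes. Both decidability proofs use this description.

Fix an instance $(\Gamma,\gamma)$. Let $\Sigma_1$ and $\Sigma_2$ be its object and property subformulas, with $\bot$ and $\top$ added, and let $n=|\Sigma_1|+|\Sigma_2|$. A \emph{row} is a map $a:\Sigma_1\to[0,1]$ that respects $\bot,\top,\wedge,\vee$ and satisfies the object inclusions of $\Gamma$. A \emph{column} $b:\Sigma_2\to[0,1]$ is defined likewise. Among the elements of $\Sigma_1\times\Sigma_2$, we distinguish
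\begin{itemize}
\item the $\kF$-pairs, of the form $(\varphi,\varphi^+)$ or $(\psi^-,\psi)$,
\item the $\kP$-pairs, of the form $(\varphi,\varphi^\Diamond)$ or $(\psi^\Box,\psi)$,
\item the $\kO$-pairs, of the form $(\varphi,\varphi^\Box)$ or $(\psi^\Diamond,\psi)$.
\end{itemize}
Let $\lo(a,b)$ be the maximum of $a(\varphi)*b(\psi)$ over the $\kF$-pairs $(\varphi,\psi)$. Let $\hi(a,b)$ be the minimum of the values $a(\varphi)\To b(\psi)$ for $\kP$-pairs and $b(\psi)\To a(\varphi)$ for $\kO$-pairs. An empty maximum is $0$ and an empty minimum is $1$.

\begin{definition}{\rm
A \emph{table} is a pair $(X,Y)$ of nonempty sets of rows and columns satisfying the following, for those formulas that lie in $\Sigma_1\cup\Sigma_2$.
\begin{description}
\item[(T1)] $\lo(a,b)\le\hi(a,b)$ for all $a\in X$ and $b\in Y$.
\item[(T2)] For every $a\in X$, with $b$ ranging over $Y$,
\begin{gather*}
\inf_b\,(b(\psi)\To\lo(a,b))\le a(\psi^-),\qquad\inf_b\,(\hi(a,b)\To b(\psi))\le a(\psi^\Box),\\
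\sup_b\,\hi(a,b)*b(\psi)\ge a(\psi^\Diamond).
\end{gather*}
\item[(T3)] For every $b\in Y$, with $a$ ranging over $X$,
\begin{gather*}
\inf_a\,(a(\varphi)\To\lo(a,b))\le b(\varphi^+),\qquad\inf_a\,(\hi(a,b)\To a(\varphi))\le b(\varphi^\Box),\\
\sup_a\,\hi(a,b)*a(\varphi)\ge b(\varphi^\Diamond).
\end{gather*}
\end{description}
The table is \emph{refuting} if one of its rows or columns violates $\gamma$.}
\end{definition}

\begin{lemma}\label{table}
The rows and columns realized in a model of $\Gamma$ form a table. Conversely, every table $(X,Y)$ arises in this way from a model with $2|X|$ objects and $2|Y|$ attributes.
\end{lemma}
\pf If $g$ and $m$ realize $a$ and $b$, residuation gives $\lo(a,b)\le I(g,m)\le\hi(a,b)$. This implies (T1), and (T2) and (T3) follow by monotonicity.

Conversely, the reverses of the inequalities in (T2) and (T3) hold term by term, by the definitions of $\lo$ and $\hi$. So in a table they are all equalities. Put $G=X\times\{0,1\}$ and $M=Y\times\{0,1\}$. Let $I((a,i),(b,j))$ be $\lo(a,b)$ if $i=j$ and $\hi(a,b)$ otherwise, and read the letters off the rows and columns. By (T1), $+$ and $-$ are determined by the entries $\lo$, while $\Box$ and $\Diamond$ are determined by the entries $\hi$. Induction on formulas now shows that $(a,i)$ realizes $a$ and $(b,j)$ realizes $b$.\epf

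\subsection{Formal concepts with one kind of rough concepts}
\begin{theorem}\label{thmFP}
Let $S$ be $\{\kF,\kP\}$ or $\{\kF,\kO\}$. For every continuous t-norm, an $\mathcal L_S$-instance with a finite countermodel has one with $2^{O(n\log n)}$ elements, and $\models_{\rm fin}$ is decidable. If the t-norm is Archimedean, then $\models$ is decidable too.
\end{theorem}
Transposing a context exchanges $\kP$ and $\kO$, so we assume $S=\{\kF,\kP\}$. The next lemma merges rows by a weighted infimum, a construction familiar from the theory of idempotent semimodules~\cite{CGQ}.

\begin{lemma}[Merging Lemma]\label{merge}
Let $(X,Y)$ be a table for an $\mathcal L_{\{\kF,\kP\}}$-instance and let $a_0\in X$. If $X$ is finite or $*$ is Archimedean, then there is a table $(X',Y)$ with $a_0\in X'$ and $|X'|\le n^{n+1}+1$.
\end{lemma}
\pf Partition $X$ into at most $n^n$ classes according to the total preorder that a row induces on $\Sigma_1$. For a class $C$ and a formula $\theta\in\Sigma_1$, define
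\[s=\sup_{a\in C}a(\theta),\qquad c_a=(s\To a(\theta)),\qquad\bar a(\varphi)=\inf_{a\in C}\,(c_a\To a(\varphi)).\]
Let $X'$ consist of $a_0$ and the maps $\bar a$ obtained from all choices of $C$ and $\theta$.

First, $\sup_{a\in C}c_a=1$. This is clear if $s$ is attained. Otherwise $s>0$ and $*$ is Archimedean. Then $c*s<s$ for every $c<1$, so $c\le c_a$ for some $a\in C$. Next, $c_a*s=a(\theta)$, and hence $\bar a(\theta)\ge s$. For all $a\in C$, we obtain
\begin{equation}\label{m1}
c_a*\bar a(\varphi)\le a(\varphi)\quad(\varphi\in\Sigma_1),\qquad c_a*\bar a(\theta)=a(\theta).
\end{equation}
Every weak inequality between coordinates that holds throughout $C$ also holds for $\bar a$. Thus $\bar a$ respects $\wedge$, $\vee$, and $\Gamma$. Clearly $\bar a(\top)=1$, and taking the supremum over $a$ in (\ref{m1}) gives $\bar a(\bot)=0$. So $\bar a$ is a row.

As there are no $\kO$-pairs, (\ref{m1}) gives, for all $a\in C$ and $b\in Y$,
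\begin{equation}\label{m2}
c_a*\lo(\bar a,b)\le\lo(a,b),\qquad c_a*\hi(a,b)\le\hi(\bar a,b).
\end{equation}
Hence $c_a^2*\lo(\bar a,b)\le\hi(\bar a,b)$, and the supremum over $a$ yields (T1).

For (T2), we derive from (\ref{m2}) that
\begin{align*}
(b(\psi)\To\lo(\bar a,b))&\le\bigl(c_a\To(b(\psi)\To\lo(a,b))\bigr),\\
(\hi(\bar a,b)\To b(\psi))&\le\bigl(c_a\To(\hi(a,b)\To b(\psi))\bigr).
\end{align*}
Take the infimum over $b$, apply (T2) for $a$, and then take the infimum over $a\in C$. The resulting upper bounds are $\bar a(\psi^-)$ and $\bar a(\psi^\Box)$, as required.

For (T3), consider $\theta^+$ or $\theta^\Diamond$ in $\Sigma_2$. Given $a\in X$, take the row $\bar a$ formed from $\theta$ and the class of $a$. By (\ref{m1}) and (\ref{m2}),
\begin{gather*}
(a(\theta)\To\lo(a,b))=\bigl(\bar a(\theta)\To(c_a\To\lo(a,b))\bigr)\ge(\bar a(\theta)\To\lo(\bar a,b)),\\
\hi(a,b)*a(\theta)=\hi(a,b)*c_a*\bar a(\theta)\le\hi(\bar a,b)*\bar a(\theta).
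\end{gather*}
So passing from $X$ to $X'$ neither raises the infimum nor lowers the supremum in (T3).\epf

\noindent{\sc Proof of Theorem~\ref{thmFP}.} Apply the Merging Lemma to a refuting table, keeping a row that violates $\gamma$ if there is one. If $Y$ is finite, the infima in (T2) are attained. Keep at most $n|X'|$ columns attaining them, and one further column, chosen to violate $\gamma$ if possible. Deleting the other columns preserves (T1) and (T3). Lemma~\ref{table} gives the size bound, and Lemma~\ref{exth} gives decidability.

Now let $*$ be Archimedean, without loss of generality the {\L}ukasiewicz or product t-norm. For a finite set $X'$ of rows, let $Y(X')$ be the set of all columns that satisfy (T1) and (T3) with respect to $X'$. Adding columns preserves (T2). Hence a countermodel exists iff $(X',Y(X'))$ is a refuting table for some $X'$ with at most $n^{n+1}+1$ rows. This is a first-order sentence about the ordered field of reals, whose theory is decidable~\cite{Tar}.\epf

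\subsection{The minimum t-norm}
For the minimum, only the order of the degrees matters. This fact underlies earlier decision procedures for G\"odel modal and description logics~\cite{BDPG,CMRR}. The additional issue here is (T1), which constrains every row against every column.

\begin{theorem}\label{thmG}
For $*=\min$, both $\models$ and $\models_{\rm fin}$ are decidable for $\mathcal L_{\{\kF,\kP,\kO\}}$.
\end{theorem}
\pf By residuation, (T1) says that, for every $\kF$-pair $(\varphi,\psi)$,
\begin{align*}
a(\varphi)*a(\varphi')&\le(b(\psi)\To b(\psi'))&&\mbox{for every $\kP$-pair }(\varphi',\psi'),\\
b(\psi)*b(\psi')&\le(a(\varphi)\To a(\varphi'))&&\mbox{for every $\kO$-pair }(\varphi',\psi').
\end{align*}
In each inequality, one side depends only on $a$ and the other only on $b$. It therefore holds on $X\times Y$ iff a single degree lies weakly between the two sides for all $a$ and $b$. Let $\lambda$ be a tuple consisting of $0$, $1$, and one such separator for each inequality. Let ${\rm Row}(\lambda,a)$ say that $a$ is a row lying on the correct side of every separator, and define ${\rm Col}(\lambda,b)$ likewise. For the minimum, these are quantifier-free formulas in the language of order.

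\emph{Arbitrary contexts.} For fixed $\lambda$, the union of any nonempty family of tables with separators $\lambda$ is again such a table. The largest one is invariant under the order automorphisms of $[0,1]$ that fix $\lambda$. Two tuples with the same order type over $\lambda$ are related by such an automorphism. So the rows and columns of the largest table form unions of order types over $\lambda$. There are finitely many choices of two sets of order types. For each choice, the statement that it defines a refuting table for some $\lambda$ is a first-order sentence about $([0,1],<)$, and is decidable.

\emph{Finite contexts.} In a finite table, (T2) and (T3) require each row and column to have a witness for each modal formula. Being a witness is a quantifier-free order condition on $(\lambda,a,b)$. Take a binary predicate $<$ and predicates $X(\lambda,a)$, $Y(\lambda,b)$, $Z(\lambda,a,b)$ on tuples, and write a sentence stating the following.
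\begin{enumerate}
\item On the entries of each tuple in $X$, $Y$, or $Z$, the relation $<$ is a strict linear order, whose distinct endpoints are the first two entries of $\lambda$.
\item $X$ implies Row, $Y$ implies Col, and $Z(\lambda,a,b)$ implies $X(\lambda,a)\wedge Y(\lambda,b)$.
\item For each modal formula of its sort, each tuple in $X$ or $Y$ extends to a witnessing tuple in $Z$.
\item Some tuple in $Z$ violates $\gamma$.
\item The relation $<$ is well-founded.
\end{enumerate}
The first four conditions are guarded first-order sentences, and the last is expressible by a guarded least fixed point. Finite satisfiability of guarded fixpoint logic is decidable~\cite{BB}.

A finite refuting table gives a finite model of the sentence, whose elements are the degrees used. Conversely, take a finite model, and fix the $\lambda$ of a tuple as in~4. By~5, $<$ extends to a linear order. Embed the interval between the first two entries of $\lambda$ into $[0,1]$, preserving endpoints. By~1, this preserves all order conditions on the tuples that begin with $\lambda$. These tuples form a finite refuting table.\epf

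\section{Fragments with Both Kinds of Rough Concepts}\label{s5}
We carry out the reductions in an auxiliary one-sorted language with several relations, and translate the result into a single context.

\subsection{From Kripke models to contexts}\label{s51}
\emph{Kripke formulas} are built from letters by $\bot,\top,\wedge,\vee,\Box_j,\Diamond_j$. They are interpreted on a nonempty set $W$ with fuzzy relations $R_j$ by
\[\Box_j\alpha(t)=\inf_{t'}\,(R_j(t,t')\To\alpha(t')),\qquad\Diamond_j\alpha(t)=\sup_{t'}\,R_j(t,t')*\alpha(t').\]
A \emph{Kripke instance} has finitely many inclusions as premises and an operator-free inclusion as conclusion.

\begin{lemma}[Translation Lemma]\label{trans}
From a Kripke instance and a letter $u$, one can compute
\begin{enumerate}
\item an elementary $\mathcal L_{\{\kP,\kO\}}$-instance that has a countermodel iff the Kripke instance does, and likewise for finite countermodels;
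\item an elementary $\mathcal L_{\{\kF,\kP,\kO\}}$-instance that has a countermodel iff the Kripke instance has one in which $u$ is constant.
\end{enumerate}
\end{lemma}
\pf A \emph{guard} is a fresh letter $q$ with a companion $\bar q$ and the premises $q\wedge\bar q\le\bot$ and $\top\le q\vee\bar q$. They make $q$ a crisp set with complement $\bar q$. Write
\[[q]\alpha=(\bar q\vee\alpha)^\Box,\qquad\langle q\rangle\alpha=(q\wedge\alpha)^\Diamond.\]
Take an object guard $d$ and, for each $j$, property guards $q_{j1},q_{j3}$ and an object guard $q_{j2}$. Let $\tau$ treat letters as object letters, commute with the connectives, and replace $\Box_j$ and $\Diamond_j$ by
\[[q_{j1}][q_{j2}][q_{j3}][d]\qquad\mbox{and}\qquad\langle q_{j1}\rangle\langle q_{j2}\rangle\langle q_{j3}\rangle\langle d\rangle.\]
Translate $\alpha\le\beta$ as $d\wedge\tau(\alpha)\le\tau(\beta)$.

In a countermodel of the translation, $W=d$ is nonempty. Put
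\[R_j(t,t')=\sup\,I(t,m)*I(g,m)*I(g,m')*I(t',m'),\]
where $m\in q_{j1}$, $g\in q_{j2}$, and $m'\in q_{j3}$. By the laws of the residuum, $\alpha$ and $\tau(\alpha)$ agree on $W$, so we obtain a Kripke countermodel. Conversely, every Kripke model arises in this way. For each $j$ and $t\in W$, add elements $t_{j1},t_{j2},t_{j3}$ to the respective guards. Set $I(t,t'_{j1})=R_j(t,t')$ and $I(t_{j2},t_{j1})=I(t_{j2},t_{j3})=I(t,t_{j3})=1$, with all other entries $0$. Both constructions preserve finiteness.

For~2, add a property guard $k$, a property letter $u'$, and the premises
\[d\le k^-,\qquad d\le k^\Diamond,\qquad d\wedge u\le[k]u',\qquad d\wedge\langle k\rangle u'\le u.\]
The first two force $I=1$ on $d\times k$ and $k\ne\emptyset$. The last two then give $u(t)=u'(m)$ for all $t\in d$ and $m\in k$. Conversely, if $u$ is constant, one additional attribute suffices to satisfy them. Appendix~B makes both instances elementary.\epf

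We use three groups of premises, the first of which generalizes Example~\ref{ex1}. Every occurrence of a group has its own relation $R$ and its own fresh letter $z$:
\begin{align*}
\Mul(\alpha,\beta,\delta):&\quad\alpha\le\Diamond\top,\quad\beta\le\Box z,\quad\Diamond z\le\delta;\\
\Low(\alpha,\beta,\delta):&\quad\Diamond\top\le\alpha,\quad\Box\delta\le\beta;\\
\Gap(\alpha,\beta):&\quad\Diamond\top\le\alpha,\quad\Box z=\beta.
\end{align*}

\begin{lemma}\label{gadget}
In any Kripke model and at any point $t$:
\begin{enumerate}
\item $\Mul(\alpha,\beta,\delta)$ implies $\alpha(t)^2*\beta(t)\le\delta(t)$.
\item $\Low(\alpha,\beta,\delta)$ and $\beta(t)<1$ imply $\inf_W\delta\le\alpha(t)*\beta(t)$.
\item $\Gap(\alpha,\beta)$ and $\beta(t)<1$ imply $i*\beta(t)<i$ for some $i\le\alpha(t)$.
\end{enumerate}
Conversely, the three groups can be satisfied by a choice of $R$ and $z$ if, respectively, $\alpha^2*\beta\le\delta$, $(\alpha\To\delta)\le\beta$, and $(\alpha\To\alpha*\beta)=\beta$ hold everywhere.
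\end{lemma}
\pf Write $i=R(t,t')$. In~1, $i^2*\beta(t)\le i*z(t')\le\delta(t)$ for all $t'$, and $\sup_{t'}i\ge\alpha(t)$. In~2, for $\beta(t)<c<1$ there is $t'$ with $(i\To\delta(t'))<c$. Then $\delta(t')<i$, so $\delta(t')=i*(i\To\delta(t'))\le\alpha(t)*c$. Let $c$ tend to $\beta(t)$. In~3, there is $t'$ with $\beta(t)\le(i\To z(t'))<1$, so $i*\beta(t)\le z(t')<i$. For the converse, let $R(t,t)=\alpha(t)$, let $R$ vanish off the diagonal, and put $z=\alpha*\beta$.\epf

Suprema need not be attained in infinite models, so we pass to limits. For $t\in W$, let $a_t$ be the vector of values of the finitely many letters in use. A \emph{profile} is a vector in the closure of $\{a_t\mid t\in W\}$. A \emph{$j$-step} is a triple in the closure of $\{(a_t,R_j(t,t'),a_{t'})\mid t,t'\in W\}$. Operator-free formulas can be evaluated at profiles.

\begin{lemma}\label{limit}
Let $\alpha,\beta,\beta_k$ be operator-free.
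\begin{enumerate}
\item For every $j$-step $(a,i,a')$, the premise $\alpha\le\Box_j\beta$ implies $i*\alpha(a)\le\beta(a')$, and the premise $\Diamond_j\beta\le\alpha$ implies $i*\beta(a')\le\alpha(a)$.
\item If $\alpha\le\bigvee_k\Diamond_{j_k}\beta_k$ holds, then every profile $a$ has, for some $k$, a $j_k$-step $(a,i,a')$ with $\alpha(a)\le i*\beta_k(a')$.
\end{enumerate}
\end{lemma}
\pf Part~1 follows from the continuity of $*$. For~2, let $a_{t_n}$ converge to $a$. For each $t_n$, choose a disjunct and a successor that satisfy the inequality up to $1/n$. Pass to a subsequence on which the disjunct is constant and the triples converge.\epf

We say that $R_j$ \emph{copies $\alpha$ to $\beta$} if $\alpha\le\Box_j\beta$ and $\Diamond_j\beta\le\alpha$ are premises. Then $\beta(a')=\alpha(a)$ for every $j$-step $(a,1,a')$.

\subsection{Simulating counter machines}\label{s52}
\begin{theorem}\label{thmCM}
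Let $*\ne\min$. Then $\models_{\rm fin}$ is $\Pi^0_1$-hard for elementary $\mathcal L_{\{\kP,\kO\}}$-instances, and $\models$ is $\Pi^0_1$-hard for elementary $\mathcal L_{\{\kF,\kP,\kO\}}$-instances.
\end{theorem}
Lemma~\ref{gadget} provides only inequalities. We arrange them so that any slack produces a smaller value of a letter $u$ elsewhere in the model. Where $u$ is least, they are then exact. A related principle is used for lossy counter machines~\cite{May}.

For $j=1,2,3$, take letters $x_j,w_j,h_j,y_j$ and the premises
\begin{equation}\label{half}
\Mul(w_j,\top,x_j),\quad\Mul(h_j,x_j,u),\quad\Low(h_j,w_j,y_j),\quad\Low(y_j,y_j,u).
\end{equation}

\begin{lemma}[Halving Lemma]\label{halving}
In a model of (\ref{half}), suppose that $u_0=\inf_Wu$ lies in a component $(e,f)$ with generator $\ell$. At every profile with $u=u_0$ and $\min(x_j,w_j)<f$, we have $\ell(x_j)=2\ell(w_j)\le\ell(u_0)$.
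\end{lemma}
\pf We drop the index $j$. At a point with $w<1$, Lemma~\ref{gadget} gives $\inf_Wy\le h*w<1$. It also gives $u_0\le y(t')^2$ whenever $y(t')<1$. Hence every point satisfies
\[w^2\le x,\qquad h^2*x\le u,\qquad(w=1\ \mbox{ or }\ u_0\le h^2*w^2).\]
These conditions are closed, so every profile satisfies them. At the given profile $w<1$, because $w^2\le x$ and $\min(x,w)<f$. Since $\ell(u_0)<\ell(0)$, equation (\ref{gauge}) yields
\[2\ell(h)+2\ell(w)\le\ell(u_0)\le2\ell(h)+\ell(x)\le2\ell(h)+2\ell(w).\]
All terms are therefore finite and equal, and the claim follows.\epf

\noindent{\sc Proof of Theorem~\ref{thmCM}.} Consider a two-counter machine started in state $k_0$ with both counters zero. A transition increments a counter, decrements a positive counter, or checks that a counter is zero. Each non-halting state has either one increment, or a decrement and a zero test of the same counter. Thus exactly one transition is executable in each non-halting configuration. The halting problem for these machines is $\Sigma^0_1$-complete~\cite{Min}.

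We define two Kripke instances, called (A) and (B). They use a letter $v$, a letter $s_k$ for each state, a relation $R_0$, and a relation $R_\theta$ for each transition. Their conclusion is $\top\le v$. Their premises are (\ref{half}) and the following.
\begin{enumerate}
\item $u\le v$ and $\Gap(u,v)$. In (A), also $v\le u$.
\item $\top\le\Diamond_0s_{k_0}$. The relation $R_0$ copies $u$ to each of $u,x_1,x_2$, and $v$ to $x_3$.
\item $s_k\le\bigvee_\theta\Diamond_\theta s_{k(\theta)}$ for each non-halting $k$, where $\theta$ ranges over the transitions from $k$ and $k(\theta)$ is the target of $\theta$.
\item Each $R_\theta$ copies $u$ to $u$. For $j=1,2$, it copies $w_j$ to $x_j$ if $\theta$ increments counter $j$, it copies $x_j$ to $w_j$ if $\theta$ decrements it, and otherwise it copies $x_j$ to $x_j$. If $\theta$ tests counter $j$ for zero, it also copies $u$ to $x_j$.
\item Each $R_\theta$ copies $w_3$ to $x_3$ in (A), and $x_3$ to $w_3$ in (B).
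\end{enumerate}
We show that the machine halts iff (A) has a finite countermodel, and iff (B) has a countermodel with $u$ constant. The Translation Lemma then finishes the proof.

Suppose that the machine halts after $N$ steps. Let $W=\{0,\dots,N\}$, and let $s_k$ be the crisp set of times at which the state is $k$. The crisp relation $R_\theta$ links $n$ to $n+1$ when that step uses $\theta$, and $R_0$ links every point to $0$. Put $u=\widehat1$. Put $v=\widehat1$ in (A) and $v=\widehat{2^{-N}}$ in (B). At time $n$, with counter values $c_1,c_2$, let $r_j=2^{-c_j}$ for $j=1,2$. Let $r_3=2^{-n}$ in (A) and $r_3=2^{n-N}$ in (B). Define
\[x_j=\widehat{r_j},\qquad w_j=\widehat{r_j/2},\qquad h_j=\widehat{(1-r_j)/2},\qquad y_j=\widehat{1/2}.\]
By (\ref{hat}) and the converse part of Lemma~\ref{gadget}, this extends to a finite countermodel with $u$ constant.

Conversely, take a finite countermodel of (A), or a countermodel of (B) with $u$ constant. In either case some point $t$ has $v(t)<1$ and $u(t)=u_0=\inf_Wu$. Lemma~\ref{gadget} gives $i\le u_0\le v(t)$ with $i*v(t)<i$. So $i$ and $v(t)$ lie in a common component, which also contains $u_0$. Let $\ell$ be its generator, and put $U=\ell(u_0)$ and $V=\ell(v(t))$. Both are positive and finite.

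We claim that, if the configuration at time $n$ is $(k,c_1,c_2)$, then some profile satisfies
\[s_k=1,\qquad u=u_0,\qquad\ell(x_j)=2^{-c_j}U\ \ (j=1,2),\]
with $\ell(x_3)=2^{-n}V$ in (A) and $\ell(x_3)=2^nV$ in (B). For $n=0$, apply Lemma~\ref{limit} to premise~2 at $a_t$. If the claim holds at time $n$ and $k$ is non-halting, premise~3 gives a $\theta$-step of degree $1$ to a profile with $s_{k(\theta)}=1$ and $u=u_0$. By the Halving Lemma at the old profile, copying $w_j$ to $x_j$ halves $\ell(x_j)$. By the same lemma at the new profile, copying $x_j$ to $w_j$ doubles $\ell(x_j)$, and the result is at most $U$. So a decrement is possible only if $c_j>0$. A zero test forces $x_j=u_0$, and hence $c_j=0$. Thus $\theta$ is the executable transition, and the claim holds at time $n+1$.

Suppose that the machine never halts. In (A), there would be infinitely many profiles in a finite model. In (B), we would have $2^nV\le U$ for all $n$. Both are impossible.\epf

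For the {\L}ukasiewicz t-norm with $\ell(x)=4(1-x)$, the countermodels above use only dyadic degrees. So the lower bound for finite contexts also holds when the degrees range over finite equidistant scales of unbounded size.

\subsection{Simulating probabilistic automata}
In an infinite model the infimum of $u$ need not be attained, and we used a sufficiency operator to overcome this. Without that operator, we need a different reduction.

\begin{theorem}\label{thmPA}
If $*\ne\min$, then $\models$ is undecidable for elementary $\mathcal L_{\{\kP,\kO\}}$-instances.
\end{theorem}
\pf Consider a probabilistic automaton with initial state $q_0$ and transition probabilities in $\{0,\frac12,1\}$. On a symbol $\sigma$, it moves from $q$ to $\sigma_1q$ or $\sigma_2q$ by a fair coin toss; the two states may coincide. Let $P_\omega(q)$ be the probability of accepting the word $\omega$ from $q$. Then
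\[P_{\sigma\omega}(q)=\tfrac12\bigl(P_\omega(\sigma_1q)+P_\omega(\sigma_2q)\bigr).\]
It is undecidable whether $\rho=\sup_\omega P_\omega(q_0)$ equals $1$~\cite{GO,FGO}.

Let $\Mid(\alpha,\beta,\delta)$ be the following group, with a fresh relation and fresh letters $y,y'$:
\[\delta\le\Diamond y,\qquad\Diamond\top\le\alpha\vee\beta,\qquad\Diamond y'\le\alpha\wedge\beta,\qquad\Mul(y,\top,y').\]
For every nonincreasing $\ell:[0,1]\to[0,\infty]$ satisfying (\ref{gauge}), this group implies
\begin{equation}\label{mid}
2\ell(\delta)\ge\ell(\alpha)+\ell(\beta)
\end{equation}
at every profile. Indeed, Lemmas~\ref{gadget} and~\ref{limit} give degrees $i$ and $c$ with $\delta\le i*c$, $i\le\alpha\vee\beta$, and $i*c^2\le\alpha\wedge\beta$. If $\ell(\delta)=\ell(0)$, then (\ref{mid}) is clear. Otherwise,
\[2\ell(\delta)\ge\ell(i)+\bigl(\ell(i)+2\ell(c)\bigr)\ge\ell(\alpha\vee\beta)+\ell(\alpha\wedge\beta)=\ell(\alpha)+\ell(\beta).\]

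Take letters $u,v,p_q,m_{\sigma q}$, the conclusion $v\le u$, and the following premises.
\begin{enumerate}
\item $v\le p_{q_0}$, and $\Mid(p_{\sigma_1q},p_{\sigma_2q},m_{\sigma q})$ for all $\sigma$ and $q$.
\item $\top\le\Diamond_0\top$, where $R_0$ copies $v$ to $v$, and $u$ to $p_q$ for each accepting $q$.
\item $\top\le\Diamond_\sigma\top$ for each $\sigma$, where $R_\sigma$ copies $v$ to $v$, and $m_{\sigma q}$ to $p_q$ for each $q$.
\end{enumerate}
By the Translation Lemma, it suffices to show that a countermodel exists iff $\rho<1$.

If $\rho<1$, let $W$ be the set of words. Put $u=\widehat1$, $v=\widehat\rho$, $p_q(\omega)=\widehat{P_\omega(q)}$, and $m_{\sigma q}(\omega)=p_q(\sigma\omega)$. The crisp relation $R_0$ links every word to the empty word, and $R_\sigma$ links $\omega$ to $\sigma\omega$. Consider an occurrence of $\Mid$ at a point where $\alpha=\widehat r$ and $\beta=\widehat s$. Give its relation the diagonal entry $\alpha\vee\beta$ and zero entries off the diagonal, and put $y=\widehat{|r-s|/2}$ and $y'=y^2$. By (\ref{hat}) and Lemma~\ref{gadget}, all premises can be satisfied, and $v>u$.

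Conversely, suppose that $u=u_0<v_0=v$ at some point of a model of the premises. If $u_0\in[e,f)$ for a component $(e,f)$, let $\ell$ be its generator. Otherwise $(u_0,1]$ is closed under $*$, and we let $\ell$ be $1$ on $[0,u_0]$ and $0$ elsewhere. In both cases (\ref{gauge}) holds, and there is a real $r$ with $\ell(v_0)<r\le\ell(u_0)$. By induction on $\omega$, Lemma~\ref{limit} and (\ref{mid}) give a profile with $v=v_0$ and $\ell(p_q)\ge rP_\omega(q)$ for all $q$. Since $v\le p_{q_0}$, we obtain $rP_\omega(q_0)\le\ell(v_0)$. Hence $\rho\le\ell(v_0)/r<1$.\epf

\section{Extension to Unions of Fuzzy Relations}\label{s6}
The multi-relational logic of~\cite{HL2} indexes its operators by Boolean combinations of fuzzy relations. In the graded setting, a single union already removes the exception for the minimum. Consider contexts $(G,M,I,J)$, and let $I\cup J$ be the pointwise maximum. Let $\mathcal L^\cup$ have the operators $\Box,\Diamond$ for $I$ and for $J$, and the operators $+,-$ for $I\cup J$.

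\begin{theorem}
For every continuous t-norm, $\models$ is undecidable and $\models_{\rm fin}$ is $\Pi^0_1$-complete for $\mathcal L^\cup$.
\end{theorem}
The proof labels points by intervals of degrees. A similar device appears in Rybakov's undecidability proof for two-variable logics of linear Kripke frames~\cite{Ryb}.\medskip

\pf The upper bound follows from Lemma~\ref{exth}. For the lower bounds, Theorem~\ref{main} lets us assume $*=\min$. We first extend the translation $\tau$ of Section~\ref{s51} to conditions
\begin{equation}\label{disj}
\min(\beta(t),\beta'(t'))\le\max(\alpha(t),\alpha'(t'))\qquad\mbox{for all }t,t'\in W,
\end{equation}
where the four formulas are operator-free. This says that the intervals $(\alpha(t),\beta(t)]$ and $(\alpha'(t'),\beta'(t')]$ are disjoint.

Take property guards $k_1,k_3$, an object guard $k_2$, and property letters $x,y$, all fresh. Abbreviate $[k_1][k_2][k_3]$ by $[k]$, and define $\langle k\rangle$ likewise, using the relation $I$. Add the premises
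\begin{gather*}
d\le\langle k\rangle\top,\qquad d\wedge\beta'\le[k]y,\qquad d\wedge\langle k\rangle x\le\alpha',\\
d\wedge(k_3)^\Diamond_I\le\alpha,\qquad k_3\wedge d^\Diamond_J\le x,\qquad d\wedge\beta\le(k_3\wedge y)^-_{I\cup J}.
\end{gather*}
By the first line, for every $t'\in W$ and $c<1$, some $m\in k_3$ satisfies $\min(c,\beta'(t'))\le y(m)$ and $\min(c,x(m))\le\alpha'(t')$. By the second line,
\[\min(\beta(t),y(m))\le\max(I(t,m),J(t,m))\le\max(\alpha(t),x(m)).\]
Taking the minimum with $c$ and letting $c$ tend to $1$ gives (\ref{disj}). Conversely, assume (\ref{disj}). Attach to each $t'\in W$ a path $t',t'_1,t'_2,t'_3$ of $I$-entries $1$, with $t'_i\in k_i$. Put $x(t'_3)=\alpha'(t')$, $y(t'_3)=\beta'(t')$, $I(t,t'_3)=\alpha(t)$, and $J(t,t'_3)=\alpha'(t')$, with all other new entries $0$. The six premises then hold.

Now take a two-counter machine, and add a third counter that every transition increments. We may assume that states record the parities of all three counters, so that precisely the increments and decrements change them. Let ${\rm ev}_j$ and ${\rm od}_j$ be the disjunctions of the letters $s_k$ over the states that record counter $j$ as even and as odd. The conclusion is $\top\le u$. The premises are $\top\le\Diamond_0s_{k_0}$, premise~3 of Section~\ref{s52}, and the following for $j=1,2,3$.
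\begin{enumerate}
\item $l_j\le r_j\le u$ and $\Gap(r_j,l_j)$.
\item Condition (\ref{disj}) with $\alpha=\alpha'=l_j$, $\beta=r_j\wedge{\rm ev}_j$, and $\beta'=r_j\wedge{\rm od}_j$.
\item $R_0$ and all $R_\theta$ copy $u$ to $u$, and $R_0$ copies $\bot$ to $l_j$.
\item An increment of counter $j$ copies $r_j$ to $l_j$, and a decrement copies $l_j$ to $r_j$. Other transitions copy $l_j$ to $l_j$ and $r_j$ to $r_j$. A zero test of counter $j$ also copies $\bot$ to $l_j$.
\end{enumerate}
The run of the machine gives a countermodel with crisp $s_k$, $R_0$, and $R_\theta$ as before. Put $u=\frac12$, and represent the value $c$ by $l_j=\frac12-\frac1{c+2}$ and $r_j=\frac12-\frac1{c+3}$. This model is finite if the machine halts.

Conversely, let $u=u_0<1$ at a point of a model. For the minimum, an edge of degree above $u_0$ copies all values at most $u_0$ exactly. The premises thus give a sequence of points that follows transitions from $k_0$, has the current letter $s_k$ above $u_0$ at each stage, and stops only at a halting state. By Lemma~\ref{gadget}, all intervals $(l_j,r_j]$ along it are nonempty.

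Fix $j$. The union of the intervals at even states is disjoint from the union of those at odd states. Call the connected components of either union \emph{cells}. Cells are disjoint intervals of positive length, so each is determined by its infimum and also by its supremum. Let $C_0$ be the cell with infimum $0$, and let $C_{c+1}$ be the cell with infimum $\sup C_c$, if it exists. The initial interval lies in $C_0$. An increment leads from $C_c$ to $C_{c+1}$. A decrement leads from $C_{c+1}$ to $C_c$ and is impossible in $C_0$. A zero test is possible only in $C_0$. Hence the sequence follows the actual run of the machine.

Because of the third counter, a finite countermodel exists iff the machine halts. If we add $s_k\le\bot$ for the halting states, then a countermodel exists iff the machine does not halt.\epf

\section{Concluding Remarks}\label{s7}
We have classified entailment over finite fuzzy contexts for all continuous t-norms and all combinations of the three kinds of concepts. The results give a reason for working with cuts as in~\cite{HL2}: except for the minimum, the graded concepts admit no common effective calculus of entailment.

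Several questions remain. First, over arbitrary contexts we have not settled the fragments that omit a rough kind when the t-norm is neither Archimedean nor the minimum. The equality $\sup c_a=1$ in the Merging Lemma can fail there. Second, we have not determined the exact complexity of the decidable cases, nor given Hilbert-style systems for them. Last, our results concern entailment from premises that hold throughout a context, and the reductions use unions and intersections. It would be interesting to know whether concept assertions and inclusions between single letters already suffice for undecidability.

\appendix
\section{Proof of Lemma~\ref{exth}}
Partition $[0,1)$ into convex \emph{blocks} of three types: $[e,f)$ for each component with $\ell(e)<\infty$, $(e,f)$ for each component with $\ell(e)=\infty$, and singletons for the remaining points. A block together with $1$ is closed under $*$ and $\To$, and its type determines this algebra up to isomorphism. If $x<y$ lie in different blocks, then $x*y=x$ and $(y\To x)=x$.

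Finitely many blocks, including that of $0$, therefore form a subalgebra together with $1$. The subalgebra is determined by the word that lists the types of its blocks in increasing order. From this word one can compute an interpretation of the subalgebra in the ordered field of reals, and so decide its theory. An existential sentence with $k$ variables is true in $[0,1]$ iff it is true in such a subalgebra with at most $k+1$ blocks.

It remains to recognize the words that occur. They all begin with the same symbol, and their tails form a set closed under subsequences. By Higman's lemma~\cite{Hig}, such a set over a finite alphabet is defined by finitely many forbidden subsequences. It is therefore decidable.\epf

\section{Elementary Form of the Instances in Lemma~\ref{trans}}
Name subformulas by fresh letters. The premises then consist of operator-free inclusions, equations $p=q^\Box$ or $q=p^\Diamond$ between letters of opposite sorts, and possibly $d\le k^-$. Here $p$ may have either sort.

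Take a new guard $o$ of each sort, to mark the original elements. Replace each operator-free inclusion $\alpha\le\beta$, including the conclusion, by $o\wedge\alpha\le\beta$. For each modal equation, take fresh letters $p',q'$ of the sorts of $p,q$, and assert
\[p'=(q')^\Box,\qquad q'=(p')^\Diamond.\]
Depending on the sort of $p$, this asserts a property oriented or an object oriented concept. Then make the following replacements.
\begin{itemize}
\item Replace $p=q^\Box$ by $q'=q\vee\bar o$ and $o\wedge p=o\wedge p'$.
\item Replace $q=p^\Diamond$ by $p'=p\wedge o$ and $o\wedge q=o\wedge q'$.
\item Replace $d\le k^-$ by $o\wedge d\le p'$, $o\wedge k\le q'$, and the assertion that a fresh pair $(p',q')$ is a formal concept.
\end{itemize}
The new instance is elementary. Restricting one of its countermodels to $o$ satisfies the old premises and refutes the old conclusion. This restriction yields a Kripke countermodel as in Lemma~\ref{trans}; that construction works even if no attribute remains.

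Conversely, take a countermodel of the old instance. Attach to each element $x$ a path $x,x_1,x_2,x_3$ of alternating sorts. The entries along the path are $1$, and all other new entries are $0$. Let $o$ mark the old elements, and extend the old letters by $0$. Define
\[\nu(x)=x_1,\qquad\nu(x_1)=x_2,\qquad\nu(x_2)=x_3,\qquad\nu(x_3)=x_2.\]
Every element $y$ is joined to $\nu(y)$ by an entry $1$. Moreover, any other element joined to $\nu(y)$ by a nonzero entry is new.

For $p=q^\Box$, put $q'=q\vee\bar o$ and $p'=(q')^\Box$. Then $p'=p$ on the old elements, and $(p')^\Diamond\le q'$ by residuation. Since $q'=1$ on the new elements, $p'(\nu(y))=q'(y)$ for every $y$ of the sort of $q$. Hence $(p')^\Diamond=q'$.

For $q=p^\Diamond$, put $p'=p\wedge o$ and $q'=(p')^\Diamond$. Then $q'=q$ on the old elements, and $p'\le(q')^\Box$. Since $p'=0$ on the new elements, $q'(\nu(y))=p'(y)$ for every $y$ of the sort of $p$. Hence $(q')^\Box=p'$.

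For $d\le k^-$, take the formal concept with $p'=(o\wedge k)^-$ and $q'=(p')^+$. We obtain a countermodel of the elementary instance, which is finite if the original one is.\epf

\end{document}
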